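# A Short Proof of the Null Limit of the Projected Kernel Test for Conditional Moment Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Li and Song (2022, Theorem 7). The theorem says that their projected kernel statistic converges under the null to a weighted sum of centered chi-square variables, for any estimator with error $o_p(n^{-1/4})$. We expand the residual at the estimate, so that the sample normal equations cancel the first-order term exactly. The estimated projection then only has to be consistent. No U-statistic theory, Donsker theorem or sample splitting is used. The finiteness hypothesis of the original theorem has to be read as a square-integrability condition, since a linear regression refutes the literal reading. We prove the theorem under a weaker moment condition with a sharp exponent. Validity of the multiplier bootstrap follows from the same estimates.

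**JEL Classification:** C12; C15; C52

**Keywords:** Specification Tests, Reproducing Kernels, Neyman Orthogonality, Multiplier Bootstrap

## 1. Introduction

In this paper, we revisit the null distribution of the specification test of Li and Song (2022), henceforth LS. Their statistic is the kernel statistic of Muandet et al. (2020), with the kernel projected so that parameter estimation has no effect on the limit. Their proof derives convergence rates for three ingredients of the estimated kernel, expands the statistic into three U-statistics, and then applies the limit theorem for degenerate U-statistics (Serfling, 1980, Section 5.5.2).

The proof given here differs in four respects.

**Exact Cancellation.** We use orthogonality in the sample instead of the population. This removes the first-order estimation error identically, and no convergence rate for the projection is needed.

**No U-statistic Theory.** Up to a negligible correction, the statistic is the squared norm of a sum minus an average of squared norms. Its limit comes from the finite-dimensional central limit theorem and Markov's inequality.

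**One Uniform Bound.** The estimator is computed from the same sample as the statistic. LS treat U-statistics evaluated at a random intermediate parameter as degenerate, which needs an argument. Here this dependence matters in a single $\mathbb R^r$-valued average, and a union bound controls it.

**Sharp Moments.** For root-$n$ consistent estimators, the only joint moment needed is the one that Serfling's theorem already requires. For slower estimators one more is needed, and we find its exact order.

Several ingredients are known. Projecting out the score goes back to Neyman (1959); see also Wooldridge (1990) and Escanciano and Goh (2014). Sample projections appear in Sant'Anna and Song (2020), who prove weak convergence of a projected empirical process for root-$n$ estimators, and in Li and Song (2025). Treating a kernel statistic as a squared Hilbert norm is standard; see Dehling et al. (2015) and Fernández and Rivera (2022), whose truncation argument we follow. The exponential bound in Lemma 7 is a variant of one in Bercu and Touati (2008).

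The closest later results concern squared-norm versions of the statistic. Escanciano (2024) develops a general theory of Neyman orthogonal kernels through function-parametric processes, and allows slow estimators. Escanciano (2026) avoids empirical process conditions by cross-fitting, which changes the statistic. Li et al. (2026) treat one particular root-$n$ estimator under fourth moments. Our comparison with these papers rests on their stated results and methods, not on a line-by-line reading of their proofs.

Section 2 sets up the problem and derives the identities on which the proof rests. Section 3 states the theorem and compares its hypotheses with those of LS. Section 4 treats the bootstrap, and Section 5 concludes. Appendix A lists the textbook facts used, and Appendices B and C contain the proofs.

## 2. Setting and Main Idea

### 2.1 The Projected Statistic

Let $Z_i=(Y_i,X_i)$ be i.i.d. copies of $Z=(Y,X)\in\mathbb R^{1+d}$. The residual is $\varepsilon(Z;\theta)=Y-\mathcal M(X;\theta)$, with $\theta\in\Theta\subseteq\mathbb R^r$. Its gradient $g(X;\theta)=\nabla_\theta\varepsilon(Z;\theta)$ depends on $X$ only. The null hypothesis is
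$$H_0:\quad \mathbb E[\varepsilon(Z;\theta_0)\mid X]=0\quad\text{a.s.}\tag{1}$$
for an interior point $\theta_0$ of $\Theta$.

We write $\varepsilon$, $g$ and $H=\nabla_\theta g$ for values at $\theta_0$. We write $\hat\varepsilon$ and $\hat g$ for values at an estimator $\hat\theta$, and put $\delta=\hat\theta-\theta_0$. Sample averages are denoted by $\mathbb E_n$, and $\|u\|_n=(\mathbb E_n\|u\|^2)^{1/2}$. Linear maps carry the operator norm, and a prime marks an independent copy.

Given a kernel $k$, let $\Gamma=\mathbb E[gg^\top]$, $b(x)=\mathbb E[g\,k(X,x)]$ and $U=\mathbb E[g(X)k(X,X')g(X')^\top]$. The projected kernel of LS is
$$k_p(x,x')=k(x,x')-g(x)^\top\Gamma^{-1}b(x')-g(x')^\top\Gamma^{-1}b(x)+g(x)^\top\Gamma^{-1}U\Gamma^{-1}g(x').\tag{2}$$
As in their Appendix C, the estimate $\hat k_p$ replaces $g,\Gamma,b,U$ by
$$\hat g,\qquad \hat\Gamma=\mathbb E_n[\hat g\hat g^\top],\qquad \hat b(x)=\mathbb E_n[\hat g\,k(X,x)],\qquad \hat U=\frac1{n(n-1)}\sum_{i\ne j}\hat g_ik(X_i,X_j)\hat g_j^\top .$$
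The test statistic is
$$T_n=n\widehat{\mathbb M}_p^2(\hat\theta)=\frac1{n-1}\sum_{i\ne j}\hat f_{ij},\qquad \hat f_{ij}=\hat\varepsilon_i\,\hat k_p(X_i,X_j)\,\hat\varepsilon_j.\tag{3}$$
Let $A$ be the integral operator on $L_2(P_Z)$ with kernel $f(Z,Z')=\varepsilon\,k_p(X,X')\,\varepsilon'$.

### 2.2 Cancelling the Estimation Effect in the Sample

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\phi=k(X,\cdot)$. Regress $\phi$ on the gradient, in the population and in the sample:
$$B=\mathbb E[\phi g^\top]\Gamma^{-1},\quad \psi=\phi-Bg,\qquad\qquad \hat B=\mathbb E_n[\phi\hat g^\top]\hat\Gamma^{-1},\quad\hat\psi=\phi-\hat B\hat g .$$
Here $\phi g^\top$ is the map $t\mapsto(g^\top t)\phi$ from $\mathbb R^r$ to $\mathcal H$. The normal equations are
$$\mathbb E_n[\hat\psi\hat g^\top]=0.\tag{4}$$

Put $\xi=\varepsilon\psi$ and $\hat\xi=\hat\varepsilon\hat\psi$. Let $e=\hat\varepsilon-\varepsilon-\hat g^\top\delta$ be the Taylor remainder with the gradient taken at $\hat\theta$. Then
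$$\hat\xi-\xi=\hat\psi\hat g^\top\delta+e\hat\psi+\varepsilon(\hat\psi-\psi).$$
By (4), the first term averages to zero. Hence
$$\mathbb E_n[\hat\xi-\xi]=\mathbb E_n[e\hat\psi]-\hat B\,\mathbb E_n[\varepsilon(\hat g-g)]-(\hat B-B)\,\mathbb E_n[\varepsilon g].\tag{5}$$
The remainder $e$ is quadratic in $\delta$, which explains the rate $n^{-1/4}$. The error $\hat B-B$ multiplies a centered average, so consistency of $\hat B$ is enough.

### 2.3 The Statistic as a Difference of Squared Norms

Expanding the inner product shows that $k_p(X,X')=\langle\psi,\psi'\rangle$, so $f=\langle\xi,\xi'\rangle$. In the same way, $\langle\hat\psi_i,\hat\psi_j\rangle$ is $\hat k_p(X_i,X_j)$ with $\hat U$ replaced by $\hat V=n^{-2}\sum_{i,j}\hat g_ik(X_i,X_j)\hat g_j^\top$. Therefore
$$\hat f_{ij}=\langle\hat\xi_i,\hat\xi_j\rangle+\hat\varepsilon_i\hat g_i^\top D_n\hat g_j\hat\varepsilon_j,\qquad D_n=\hat\Gamma^{-1}(\hat U-\hat V)\hat\Gamma^{-1}.\tag{6}$$
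Summing over $i\neq j$ gives
$$\frac{n-1}{n}\,T_n=\|\sqrt n\,\mathbb E_n\hat\xi\|^2-\|\hat\xi\|_n^2+R_n,\qquad |R_n|\le\|D_n\|\left(n\|\mathbb E_n[\hat\varepsilon\hat g]\|^2+\|\hat\varepsilon\hat g\|_n^2\right).\tag{7}$$

## 3. Asymptotic Results

### 3.1 The Limit under the Null

The first three assumptions are contained in Assumptions A4, A5 and A6 of LS, respectively.

- **(B1)** The kernel $k$ is continuous, bounded and positive definite. After rescaling, $\|\phi\|\le1$.
- **(B2)** $\mathbb E\varepsilon^2<\infty$. Near $\theta_0$, the derivative $\nabla_\theta g(x;\theta)$ exists and is continuous in $\theta$, uniformly in $x$ outside a null set.
- **(B3)** $\delta=o_p(n^{-1/4})$. The matrix $\Gamma_\theta=\mathbb E[g(X;\theta)g(X;\theta)^\top]$ is finite and nonsingular for $\theta$ near $\theta_0$.

The fourth takes the place of the finiteness hypothesis in their theorem. Let $F=\|g\|^2+|\varepsilon|\,\|H\|$.

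- **(B4)** (i) $\mathbb E\|\varepsilon g\|^2<\infty$. (ii) For some $q\in[1,4/3]$, $\mathbb EF^q<\infty$ and $\delta=O_p(n^{1/2-1/q})$.

**Remark.** By Lemma 6, (B2) and (B3) imply $\mathbb EF<\infty$. So (B4)(ii) holds automatically, with $q=1$, for every root-$n$ consistent estimator. If $\mathbb EF^{4/3}<\infty$, it holds for every estimator allowed by (B3).

**Lemma 1** *Under (B1)–(B4) and $H_0$,*
$$\text{(a)}\quad \sqrt n\,\mathbb E_n[\hat\xi-\xi]=o_p(1),\qquad\qquad\text{(b)}\quad \|\hat\xi-\xi\|_n=o_p(1).$$

**Theorem 2** *Under (B1)–(B4) and $H_0$,*
$$T_n\xrightarrow{d}\sum_{l\ge1}\tau_l\,(W_l^2-1),\tag{8}$$
*where the $W_l$ are independent standard normal variables and the $\tau_l$ are the eigenvalues of $A$, counted with multiplicity.*

**Proof** See Appendix C for both results. ∎

### 3.2 The Moment Condition

LS assume that $\mathbb M_p^2(\theta)<\infty$ for all $\theta$. This quantity is the mean of the kernel of the U-statistic. The theorem of Serfling that they invoke needs its second moment, which is also what Muandet et al. (2020) assume.

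Let $f_\theta$ denote $f$ with $\theta$ in place of $\theta_0$ throughout. We read the hypothesis of LS as $\mathbb Ef_\theta^2<\infty$ for all $\theta$. The next result shows that Theorem 2 then contains their Theorem 7. It uses their assumption that $k$ is integrally strictly positive definite, in the form in which they apply it: $\mathbb E[u(X)\phi]\ne0$ for every nonzero $u\in L_2(P_X)$.

**Proposition 3** *Assume (B1)–(B3) and $H_0$, and let $k$ be integrally strictly positive definite. Then (B4)(i) is equivalent to $\mathbb Ef^2<\infty$. If $\mathbb Ef_\theta^2<\infty$ for all $\theta$ near $\theta_0$, then $\mathbb EF^2<\infty$, and so (B4) holds.*

Under the literal reading the theorem is false, even if one adds $\mathbb Ef^2<\infty$.

**Proposition 4** *Let $1<q'<q<4/3$. There are a linear model and an estimator that satisfy $H_0$ and Assumptions A1–A6 of LS, with*
$$\mathbb M_p^2(\theta)=0\ \text{ for all }\theta,\qquad \mathbb Ef^2<\infty,\qquad \mathbb EF^{q'}<\infty,\qquad \delta=O_p(n^{1/2-1/q}),$$
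*for which $T_n\to-\infty$ in probability.*

**Proof** See Appendix C for both results. ∎

Thus the exponent in (B4)(ii) cannot be lowered, and no exponent below $4/3$ covers all estimators allowed by (B3). Neither proposition is used in the proof of Theorem 2.

## 4. The Multiplier Bootstrap

Let $v_1,v_2,\dots$ be i.i.d. with mean zero and variance one, independent of the data. Put
$$T_n^*=\frac1{n-1}\sum_{i\ne j}v_iv_j\hat f_{ij}.$$

**Theorem 5** *Under (B1)–(B4), the conditional law of $T_n^*$ given the data converges weakly, in probability, to the law on the right of (8).*

**Proof** See Appendix C. ∎

The null is not assumed here. Under a fixed alternative, $\theta_0$ stands for the limit of $\hat\theta$. This is the in-probability form of Theorem 11 of LS, matching the in-probability rate assumed for $\hat\theta$.

## 5. Conclusion

The null limit of the projected kernel statistic follows from two identities. Identity (5) removes the estimator by least-squares algebra. Identity (7) reduces what remains to a central limit theorem and a law of large numbers. It also shows where a slow estimator can do harm: the projection protects the sum $\sqrt n\,\mathbb E_n\hat\xi$, but not the deleted diagonal $\|\hat\xi\|_n^2$.

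## A. Background

We use the law of large numbers, the central limit theorem in $\mathbb R^m$ (in Lindeberg's form for Theorem 5), and the spectral theorem for compact self-adjoint operators. The space $\mathcal H$ is separable because $k$ is continuous. Two further textbook facts are needed.

*Marcinkiewicz–Zygmund law* (Kallenberg, 2002, Theorem 4.23). Let $\zeta_i$ be i.i.d. with $\mathbb E|\zeta|^s<\infty$ for some $0<s<2$, and with $\mathbb E\zeta=0$ if $s\ge1$. Then $\sum_{i\le n}\zeta_i=o(n^{1/s})$ a.s.

*Truncation* (Billingsley, 1999, Theorem 3.2). Suppose that $Q_{nm}\xrightarrow{d}Q^{(m)}$ as $n\to\infty$, and that $Q^{(m)}\xrightarrow{d}Q$ as $m\to\infty$. If $\lim_m\limsup_nP(|Q_n-Q_{nm}|>c)=0$ for every $c>0$, then $Q_n\xrightarrow{d}Q$.

## B. Auxiliary Lemmas

By (B2) and (B3), there is $a\in(0,1]$ such that, on the ball $\|\theta-\theta_0\|\le a$, the matrix $\Gamma_\theta$ is finite and $\|\nabla_\theta g(X;\theta)-H\|\le1$ a.s. Thus
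$$\rho(t)=g(X;\theta_0+t)-g-Ht$$
is 1-Lipschitz on $\|t\|\le a$, with $\rho(0)=0$. On the same ball, $L=1+\|g\|+\|H\|$ bounds both $\|g(X;\theta)\|$ and $\|\nabla_\theta g(X;\theta)\|$.

We work on the event $\|\delta\|\le n^{-1/4}\le a$, whose probability tends to one. There the mean value inequality gives
$$|\hat\varepsilon-\varepsilon|\le L\|\delta\|,\qquad\|\hat g-g\|\le L\|\delta\|,\qquad|e|\le L\|\delta\|^2.\tag{9}$$

**Lemma 6** *Under (B1)–(B3), $\mathbb EL^2<\infty$, $\hat\Gamma\xrightarrow{p}\Gamma$, $\hat B\xrightarrow{p}B$ and $D_n=O_p(1/n)$.*

**Proof** For each $\|t\|\le a$, the vector $Ht=g(X;\theta_0+t)-g-\rho(t)$ is square integrable. Hence so are $H$ and $L$.

The averages $\mathbb E_n[gg^\top]$ and $\mathbb E_n[\phi g^\top]$ converge to their means, the second by Chebyshev's inequality. By (9), replacing $g$ by $\hat g$ changes each by at most $2\|\delta\|\mathbb E_nL^2=o_p(1)$. This gives both limits, and $\hat\Gamma$ is invertible with probability tending to one.

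Finally, $(n-1)(\hat U-\hat V)=\hat V-\mathbb E_n[k(X,X)\hat g\hat g^\top]$ has norm at most $2\mathbb E_nL^2$. ∎

**Lemma 7** *Under (B1)–(B4) and $H_0$,*
$$\text{(a)}\quad\sqrt n\,\mathbb E_n[\varepsilon(\hat g-g)]=o_p(1),\qquad\qquad\text{(b)}\quad\|\hat\varepsilon\hat g-\varepsilon g\|_n=o_p(1).$$

**Proof** Apply the Marcinkiewicz–Zygmund law to the entries of $\varepsilon H$ with $s=q$, and to $F^2$ with $s=q/2$. It shows that $\sqrt n\,\mathbb E_n[\varepsilon H]$ and $\|F\|_n$ are both $o(n^{1/q-1/2})$ a.s. By (B4)(ii),
$$\sqrt n\,\mathbb E_n[\varepsilon H]\,\delta=o_p(1),\qquad\|\delta\|\,\|F\|_n=o_p(1).\tag{10}$$

(a) Since $\hat g-g=H\delta+\rho(\delta)$, it remains to bound $\sqrt n\,\mathbb E_n[\varepsilon\rho(\delta)]$. The grid $G=\{t\in n^{-1}\mathbb Z^r:\|t\|\le n^{-1/4}\}$ has at most $(3n)^r$ points. Fix a sign and a coordinate $j$, and put $u_t=\pm n^{-1/4}\varepsilon\rho_j(t)$ for $t\in G$. Then $\mathbb Eu_t=0$ by (1), and $u_t^2\le\varepsilon^2/n$.

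For every real $u$,
$$\exp(u-u^2)\le\frac1{1-u+u^2}\le1+u+u^2,$$
because $\exp(x)\ge1+x$ and $(1-u+u^2)(1+u+u^2)=1+u^2+u^4$. Hence $\mathbb E\exp(u_t-\varepsilon^2/n)\le1+\mathbb E\varepsilon^2/n$. By independence,
$$\mathbb E\sum_{t\in G}\exp\left(n\mathbb E_nu_t-\mathbb E_n\varepsilon^2\right)\le(3n)^r\exp(\mathbb E\varepsilon^2).$$
Markov's inequality gives $\max_{t\in G}n\mathbb E_nu_t\le r\log(3n)+O_p(1)$. Taking both signs and all coordinates,
$$\max_{t\in G}\|\sqrt n\,\mathbb E_n[\varepsilon\rho(t)]\|=O_p(n^{-1/4}\log n).$$
Rounding the coordinates of $\delta$ toward zero produces a point of $G$, and changes $\sqrt n\,\mathbb E_n[\varepsilon\rho(\delta)]$ by at most $\sqrt{r/n}\;\mathbb E_n|\varepsilon|$. This proves (a).

(b) Write $\hat\varepsilon\hat g-\varepsilon g=\varepsilon(\hat g-g)+(\hat\varepsilon-\varepsilon)\hat g$. Between $\theta_0$ and $\hat\theta$ the gradient has norm at most $\|g\|+L\|\delta\|$, so
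$$\|\hat\varepsilon\hat g-\varepsilon g\|\le\|\delta\|\left\{|\varepsilon|(1+\|H\|)+(\|g\|+L\|\delta\|)^2\right\}\le\|\delta\|(|\varepsilon|+2F)+2\|\delta\|^3L^2 .$$
Now use (10), (B3) and $\|L^2\|_n\le\sqrt n\,\mathbb E_nL^2$. ∎

## C. Proofs

**Proof of Lemma 1.** (a) Multiply (5) by $\sqrt n$. By (9), the first term has norm at most $\sqrt n\|\delta\|^2(1+\|\hat B\|)\mathbb E_nL^2=o_p(1)$. The second is $o_p(1)$ by Lemma 7(a). The third is $o_p(1)O_p(1)$, because $\varepsilon g$ is centered and square integrable.

(b) We have
$$\hat\xi-\xi=(\hat\varepsilon-\varepsilon)\phi-\hat B(\hat\varepsilon\hat g-\varepsilon g)-(\hat B-B)\varepsilon g .$$
The three terms are $o_p(1)$ in $\|\cdot\|_n$ by (9), Lemma 7(b) and Lemma 6, respectively. ∎

**Proof of Theorem 2.** The vector $\xi=\varepsilon\phi-B\varepsilon g$ is centered by (1), and $\mathbb E\|\xi\|^2<\infty$. So $Jh=\langle\xi,h\rangle$ defines a Hilbert–Schmidt operator $J:\mathcal H\to L_2(P_Z)$. Since $f=\langle\xi,\xi'\rangle$, we have $JJ^*=A$. Thus $J^*J$ has the same nonzero eigenvalues as $A$, with the same multiplicities.

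Let $\eta_l$ be the coordinates of $\xi$ in an orthonormal eigenbasis of $J^*J$. Then
$$\mathbb E[\eta_j\eta_l]=\tau_l\,1\{j=l\},\qquad \sum_l\tau_l=\mathbb E\|\xi\|^2<\infty .$$
For fixed $m$, the central limit theorem gives
$$\sum_{l\le m}(\sqrt n\,\mathbb E_n\eta_l)^2\xrightarrow{d}\sum_{l\le m}\tau_lW_l^2 .$$
On each side the omitted tail is nonnegative and has mean $\sum_{l>m}\tau_l$, whatever $n$ is. By Markov's inequality and truncation, $\|\sqrt n\,\mathbb E_n\xi\|^2\xrightarrow{d}\sum_l\tau_lW_l^2$. The law of large numbers gives $\|\xi\|_n^2\to\sum_l\tau_l$. By Lemma 1, both limits hold with $\hat\xi$ in place of $\xi$, the second in probability.

Lemma 7(b) gives $\mathbb E_n[\hat\varepsilon\hat g]=\mathbb E_n[\varepsilon g]+o_p(1)=o_p(1)$ and $\|\hat\varepsilon\hat g\|_n=O_p(1)$. As $D_n=O_p(1/n)$, we get $R_n=o_p(1)$. Now (8) follows from (7). ∎

This completes the proof of the main theorem. The remaining proofs concern its hypotheses and the bootstrap.

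**Proof of Proposition 3.** Under (B4)(i), $\mathbb Ef^2\le(\mathbb E\|\xi\|^2)^2<\infty$.

Conversely, suppose $\mathbb Ef^2<\infty$, and let $\xi_c=\xi\,1\{\|\xi\|\le c\}$. The operator $\mathbb E[\xi_c\otimes\xi_c]$ has squared Hilbert–Schmidt norm $\mathbb E\langle\xi_c,\xi_c'\rangle^2\le\mathbb Ef^2$. So $\mathbb E\langle\xi_c,h\rangle^2\le(\mathbb Ef^2)^{1/2}\|h\|^2$ for every $h\in\mathcal H$. Letting $c\to\infty$ shows that
$$\langle\xi,h\rangle=\varepsilon h(X)-\varepsilon g^\top B^*h$$
is square integrable, and hence so is $\varepsilon g^\top B^*h$. Strict positive definiteness and nonsingularity of $\Gamma$ make $B$ injective. So $B^*$ maps onto $\mathbb R^r$, and $\varepsilon g\in L_2$.

For the last claim, the same argument at $\theta=\theta_0+t$ shows that $\varepsilon(Z;\theta)g(X;\theta)\in L_2$ for all small $t$. The two factors are in $L_2$. They differ by at most 1 from $\varepsilon+g^\top t+\frac12t^\top Ht$ and from $g+Ht$, respectively. Hence
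$$\left(\varepsilon+g^\top t+\tfrac12t^\top Ht\right)(g+Ht)\in L_2\qquad\text{for all small }t.$$
The coefficients of this polynomial in $t$ are fixed linear combinations of finitely many such values. So its linear coefficient $gg^\top+\varepsilon H$ is in $L_2$. By (1), the conditional mean of this coefficient given $X$ is $gg^\top$. Thus $gg^\top$ and $\varepsilon H$ are both in $L_2$, and $\mathbb EF^2<\infty$. ∎

**Proof of Proposition 4.** Choose $\alpha\in(2q',2q)$, and let $P(X>x)=x^{-\alpha}$ for $x\ge1$. Let $Y=\varepsilon$ be a fair random sign independent of $X$. Take $\mathcal M(X;\theta)=\theta X$, $\Theta=\mathbb R$, $\theta_0=0$ and a Gaussian kernel. Let $\hat\theta$ be the least-squares estimator plus $n^{1/2-1/q}$.

Then $\delta=n^{1/2-1/q}(1+o_p(1))=o_p(n^{-1/4})$. Also $\hat g=g=-X$, $H=0$, $e=0$ and $F=X^2$. The listed conditions follow from $\alpha>2q'>2$ and from $\mathbb M_p^2(\theta)=\|\mathbb E[(\varepsilon+\theta g)\psi]\|^2=0$.

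By (5) and Lemma 6, $\sqrt n\,\mathbb E_n\hat\xi=O_p(1)$. On the other hand, $n^{-1/\alpha}\max_{i\le n}X_i$ has a strictly positive limit in distribution, and $2/\alpha>1/q$. Therefore
$$m_n:=\|\hat\varepsilon g\|_n\ge|\delta|\,n^{-1/2}\max_{i\le n}X_i^2-\|X\|_n\xrightarrow{p}\infty .$$
Since $r=1$, we have $\|\hat\xi\|_n\ge\|\hat B\|m_n-\|\hat\varepsilon\|_n$, where $\|\hat B\|\xrightarrow{p}\|B\|>0$ and $\|\hat\varepsilon\|_n=O_p(1)$. Finally, $\mathbb E_n[\hat\varepsilon g]=\mathbb E_n[\varepsilon g]+\delta\,\mathbb E_nX^2=o_p(1)$, so $R_n=o_p(1+m_n^2)$. The term $-\|\hat\xi\|_n^2$ dominates (7), and $T_n\xrightarrow{p}-\infty$. ∎

**Proof of Theorem 5.** The proofs of Lemmas 6, 7(b) and 1(b) do not use $H_0$. Neither does the construction of the $\eta_l$.

The products $v_iv_j$ with $i<j$ are orthonormal. By (6), the conditional $L_2$ norm of $n^{-1}\sum_{i\ne j}v_iv_j(\hat f_{ij}-\langle\xi_i,\xi_j\rangle)$ is therefore at most
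$$\sqrt2\left\{\|\hat\xi-\xi\|_n\left(\|\hat\xi\|_n+\|\xi\|_n\right)+\|D_n\|\,\|\hat\varepsilon\hat g\|_n^2\right\}=o_p(1).$$
So it suffices to treat
$$\frac1n\sum_{i\ne j}v_iv_j\langle\xi_i,\xi_j\rangle=\|\sqrt n\,\mathbb E_n[v\xi]\|^2-\|v\xi\|_n^2 .$$

By the strong law and Fubini's theorem, almost every data sequence has the following properties:

- $\mathbb E_n[\eta_j\eta_l]\to\tau_l1\{j=l\}$ for all $j,l$.
- $\|\xi\|_n^2\to\sum_l\tau_l$, which forces $\max_{i\le n}\|\xi_i\|=o(\sqrt n)$.
- $\|v\xi\|_n^2\to\sum_l\tau_l$ for almost every multiplier sequence.

Fix such a sequence. For $c>0$, the Lindeberg sum of the vectors $v_i\xi_i/\sqrt n$ is at most
$$\|\xi\|_n^2\;\mathbb E\left[v^2\,1\left\{|v|\max_{i\le n}\|\xi_i\|>c\sqrt n\right\}\right]\to0,$$
where the expectation is over $v$. Hence $\sum_{l\le m}(\sqrt n\,\mathbb E_n[v\eta_l])^2\xrightarrow{d}\sum_{l\le m}\tau_lW_l^2$ for each $m$. The omitted tail has conditional mean $\|\xi\|_n^2-\sum_{l\le m}\mathbb E_n\eta_l^2\to\sum_{l>m}\tau_l$. Markov's inequality and truncation finish the proof. ∎
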